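\documentclass[runningheads]{llncs}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\typ}{\operatorname{typ}}
\newcommand{\Dom}{\operatorname{Dom}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ttab}[3]{\begin{array}{|c|ccc|}\hline & i & d & a\\ \hline
 i & #1\\ d & #2\\ a & #3\\ \hline\end{array}}
\begin{document}
\title{A Short Proof of the Classification of Decision Tree Complexity for Closed Classes of Decision Tables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of the Classification for Closed Classes}
\institute{}
\maketitle

\begin{abstract}
Ostonov and Moshkov classified the relationships among the complexity of a
decision table and the minimum complexities of its deterministic and
nondeterministic decision trees. Their tables have many-valued decisions and
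range over a nonempty class closed under removing, permuting and duplicating
columns and changing decisions. Exactly seven types of relationships occur,
and exactly five occur for limited complexity measures. We give a short
self-contained proof of both statements. The restrictions on the types come
from two extremal choices: a cheapest description of a set of rows, and a
minimal describable set containing a majority of the remaining rows. All types
are realized with the help of three explicit sequences of binary tables.
\end{abstract}

\section{Introduction}\label{S1}

In this paper, we give a simpler proof of the classification of t-pairs due to
Ostonov and Moshkov \cite{OM}.

A decision table with many-valued decisions poses a search problem: by asking
for values of attributes on an unknown row, find one of the decisions allowed
for that row. A complexity measure $\psi$ assigns a cost to every sequence of
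queries. This gives three parameters of a table $T$:
\begin{itemize}
\item $\psi^i(T)$, the cost of reading all columns;
\item $\psi^d(T)$, the least cost of a deterministic decision tree;
\item $\psi^a(T)$, the least cost of a nondeterministic decision tree.
\end{itemize}
A t-pair consists of a nonempty closed class of tables and a complexity
measure. The best upper and lower bounds on one parameter in terms of another
form $18$ functions. The type of the t-pair records the rough growth of each of
them. Seven types occur, and five of them occur for the so-called limited
measures, which include the depth.

Moshkov \cite{M05a} obtained such a classification for problems over
information systems, and it was carried over to closed classes in \cite{OM}.
Later work \cite{OM23b} studies more closely how $\psi^d$ depends on $\psi^a$.
The only proof of the classification that we know is the one from
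\cite{M05a,OM}. Its main steps, and our replacements for them, are as follows.

First, one has to show that either $\psi^a$ is bounded or it reaches $\psi^i$
at arbitrarily large values. In \cite{OM}, this is proved by an induction that
builds a new tree for every path of a given tree, prunes these trees and glues
them together. We choose a cheapest word describing a given set of rows and
read the conclusion from the table whose columns are the attributes of this
word (Lemma~\ref{tight}).

Second, one has to show that, for a limited measure, boundedness of $\psi^a$
makes $\psi^d$ much smaller than $\psi^i$. The proof in \cite{OM} finds short
certificates for rows and then for tuples that are not rows. It deletes
constant columns, bounds the cost of each remaining attribute, and applies an
upper bound on the depth from \cite{M05}. We reuse the descriptions from the
first step and show directly that two of them suffice to halve the set of
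candidate rows (Lemma~\ref{halving}). None of the intermediate steps is needed,
and neither is the bound from \cite{M05}.

Third, \cite{OM} imports from \cite{M05a} the analysis of seven examples and
the duality between upper and lower bounds. We prove the duality and give
examples that can be checked in a few lines each. Thus, our proof relies on no
outside result.

Several of the ideas have earlier sources. The passage through upper types, the
duality, and the use of projections with changed decisions come from
\cite{M05a,OM}. To our recollection, projection onto a cheapest set of
attributes separating a row is also used in \cite{OM23a}, for a narrower family
of measures. Finiteness of our parameter $r$ is a weighted form of Moshkov's
condition of reduction; see \cite{DM,M05}. Halving by means of short
certificates is due to Moshkov (see \cite{M05}) and Heged\H{u}s \cite{H95}, and
we do not claim the logarithmic bound itself as new. Choosing a minimal set that
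holds a majority is the familiar separator argument used to balance trees and
formulas \cite{S71}. The origins of the examples are given in Sect.~\ref{S5}.

Section~\ref{S2} fixes the definitions and Sect.~\ref{S3} states the two
theorems. Sections~\ref{S4} and~\ref{S5} determine which upper types are
possible and realize them. Section~\ref{S6} completes the proofs, and
Sect.~\ref{S7} concludes.

\section{Basic Definitions}\label{S2}

We use the notions of \cite{OM}. Let $\mathbb{N}=\{0,1,2,\ldots\}$, let
$k\ge2$, and let $E_k=\{0,\ldots,k-1\}$. Fix a nonempty set $F$ of attributes.
The empty word is denoted by $\lambda$.

\subsection{Decision Tables and Closed Classes}

A \emph{decision table} has finitely many columns, at least one, each labeled
with an attribute from $F$. Columns with the same label coincide. The entries
belong to $E_k$, the rows are pairwise distinct, and every row carries a
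nonempty finite subset of $\mathbb{N}$, its set of \emph{decisions}. A table may
have no rows. We say that a table has \emph{distinct decisions} if its rows
carry pairwise different one-element sets.

A class of tables is \emph{closed} if it is preserved by four operations:
deleting a column from a table with at least two columns (of the rows that
become equal, only the first is kept), changing the sets of decisions
arbitrarily, swapping two columns, and duplicating a column. The \emph{closure}
of a set of tables is the least closed class containing it.

A \emph{word over} a table $T$ is a word
$u=(f_1,\delta_1)\cdots(f_m,\delta_m)$, $m\ge0$, in which the $f_j$ are
attributes of $T$ and $\delta_j\in E_k$. A row \emph{satisfies} $u$ if $f_j$ has
the value $\delta_j$ on it for every $j$. Let $T(u)$ be the set of rows
satisfying $u$.

\begin{definition}
A nonempty set $S=T(u)$ is a \emph{cell} of $T$, and $u$ is a
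\emph{description} of $S$.
\end{definition}

Every single row forms a cell. So does the set of all rows, if it is nonempty.

\subsection{Deterministic and Nondeterministic Decision Trees}

A \emph{decision tree} is a finite rooted tree with at least two nodes. The root
and the edges leaving it have no labels, and the leaves are labeled with numbers
from $\mathbb{N}$. Every other node is labeled with an attribute, and the edges
leaving it are labeled with elements of $E_k$. A \emph{path} always means a path
from the root to a leaf. Its attributes and edge labels form a word
$(f_1,\delta_1)\cdots(f_m,\delta_m)$, and the path \emph{accepts} the rows that
satisfy this word.

The tree is a \emph{nondeterministic decision tree for} $T$ if it uses only
attributes of $T$, every row is accepted by some path, and the leaf label of
each path is a decision of every row that the path accepts. It is a
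\emph{deterministic decision tree for} $T$ if, in addition, only one edge leaves
the root and the edges leaving any other node have different labels. We often
present such a tree as a query strategy, with an edge for each answer that can
occur.

\subsection{Complexity Measures}

A \emph{complexity measure} is an arbitrary function $\psi:F^*\to\mathbb{N}$. It
is \emph{limited} if, for all $p,q,s\in F^*$,
\[
\text{(a) }\psi(pq)\le\psi(p)+\psi(q),\qquad
\text{(b) }\psi(pqs)\ge\psi(ps),\qquad
\text{(c) }\psi(p)\ge|p|.
\]
The \emph{depth} $h(p)=|p|$ is limited. The \emph{cost} of a word
$u=(f_1,\delta_1)\cdots(f_m,\delta_m)$ is $\psi(u)=\psi(f_1\cdots f_m)$. The
cost of a tree is the largest cost of the word of a path, and the cost of a cell
is the least cost of its description.

If the columns of $T$ are labeled $f_1,\ldots,f_n$ from left to right, then
$\psi^i(T)=\psi(f_1\cdots f_n)$. The least costs of a deterministic and of a
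nondeterministic decision tree for $T$ are $\psi^d(T)$ and $\psi^a(T)$. We use
three immediate facts.
\begin{description}
\item[(F1)] $\psi^a(T)\le\psi^d(T)\le\psi^i(T)$, since one can query all columns
in order.
\item[(F2)] If $T$ has no rows, or its rows share a decision, then
$\psi^d(T)\le\psi(\lambda)$, since no query is needed.
\item[(F3)] If $T$ has rows and each one-row cell costs at most $m$, then
$\psi^a(T)\le m$. Indeed, take one path for each row, carrying its cheapest
description and one of its decisions, and join these paths at the root.
\end{description}

\subsection{Types of T-Pairs}

A \emph{t-pair} $(\cC,\psi)$ consists of a nonempty closed class $\cC$ and a
complexity measure $\psi$. It is \emph{limited} if $\psi$ is limited. For
$b,c\in\{i,d,a\}$, put
\begin{align*}
\cU^{bc}(n)&=\max\{\psi^b(T):T\in\cC,\ \psi^c(T)\le n\},\\
\cL^{bc}(n)&=\min\{\psi^b(T):T\in\cC,\ \psi^c(T)\ge n\}.
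\end{align*}
A value is undefined if the maximum or minimum does not exist.

For a partial function $g:\mathbb{N}\to\mathbb{N}$, let $\Dom^+(g)$ and
$\Dom^-(g)$ be the sets of points of its domain at which $g(n)\ge n$ and
$g(n)\le n$, respectively. The \emph{type} $\typ(g)$ is $\epsilon$ if the domain
is finite, and $\alpha$ if the domain is infinite and $g$ is bounded. For
unbounded $g$, the type is $\beta$ if $\Dom^+(g)$ is finite, $\delta$ if
$\Dom^-(g)$ is finite, and $\gamma$ if both sets are infinite.

\begin{definition}
The \emph{type} $\typ(\cC,\psi)$ is the $3\times3$ table, indexed by $i,d,a$,
with the pair $\typ(\cL^{bc})\typ(\cU^{bc})$ in row $b$ and column $c$. Keeping
only the second letter of each pair gives the \emph{upper type}
$\typ_u(\cC,\psi)$.
\end{definition}

\begin{remark}
The definitions of \cite{OM} formally admit the empty class. All $18$ functions
are then nowhere defined and every entry of the type is $\epsilon\epsilon$, so
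this class must be excluded from the theorems, there as here.
\end{remark}

\section{Main Results}\label{S3}

The seven types are the following.
\[
T_1=\ttab{\epsilon\alpha&\epsilon\alpha&\epsilon\alpha}
{\epsilon\alpha&\epsilon\alpha&\epsilon\alpha}
{\epsilon\alpha&\epsilon\alpha&\epsilon\alpha}\quad
T_2=\ttab{\gamma\gamma&\epsilon\epsilon&\epsilon\epsilon}
{\alpha\alpha&\epsilon\alpha&\epsilon\alpha}
{\alpha\alpha&\epsilon\alpha&\epsilon\alpha}\quad
T_3=\ttab{\gamma\gamma&\delta\epsilon&\epsilon\epsilon}
{\alpha\beta&\gamma\gamma&\epsilon\epsilon}
{\alpha\alpha&\alpha\alpha&\epsilon\alpha}\quad
T_4=\ttab{\gamma\gamma&\gamma\epsilon&\epsilon\epsilon}
{\alpha\gamma&\gamma\gamma&\epsilon\epsilon}
{\alpha\alpha&\alpha\alpha&\epsilon\alpha}
\]
\[
T_5=\ttab{\gamma\gamma&\gamma\epsilon&\gamma\epsilon}
{\alpha\gamma&\gamma\gamma&\gamma\gamma}
{\alpha\gamma&\gamma\gamma&\gamma\gamma}\quad
T_6=\ttab{\gamma\gamma&\gamma\epsilon&\gamma\epsilon}
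{\alpha\gamma&\gamma\gamma&\gamma\delta}
{\alpha\gamma&\beta\gamma&\gamma\gamma}\quad
T_7=\ttab{\gamma\gamma&\gamma\epsilon&\gamma\epsilon}
{\alpha\gamma&\gamma\gamma&\gamma\epsilon}
{\alpha\gamma&\alpha\gamma&\gamma\gamma}
\]
We prove the two main theorems of \cite{OM}.

\begin{theorem}\label{th1}
Every t-pair $(\cC,\psi)$, where $\cC\ne\varnothing$, has one of the types
$T_1,\ldots,T_7$. Each of these seven tables is the type of some t-pair.
\end{theorem}

\begin{theorem}\label{th2}
Every limited t-pair $(\cC,\psi)$, where $\cC\ne\varnothing$, has one of the
types $T_2,T_3,T_5,T_6,T_7$. Each of these five tables is the type of some
t-pair $(\cC,h)$.
\end{theorem}

\section{Possible Upper Types of T-Pairs}\label{S4}

Let $t_j$ be the table formed by the second letters of $T_j$. Fix a t-pair
$(\cC,\psi)$. Boundedness of a parameter refers to $\cC$ unless another set is
named. We say that two or more parameters \emph{meet} if, for infinitely many
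$n$, they all equal $n$ on some one table of $\cC$.

\begin{proposition}\label{p1}
The upper type of $(\cC,\psi)$ is given by the following rules.
\begin{enumerate}
\item If $\psi^i$ is bounded, it is $t_1$.
\item If $\psi^i$ is unbounded and $\psi^d$ is bounded, it is $t_2$.
\item If $\psi^d$ is unbounded and $\psi^a$ is bounded, it is $t_4$ when
$\psi^d$ and $\psi^i$ meet, and $t_3$ when they do not.
\item If $\psi^a$ is unbounded, then $\typ(\cU^{da})$ is $\gamma$, $\delta$ or
$\epsilon$, and the upper type is $t_5$, $t_6$ or $t_7$, respectively.
\end{enumerate}
\end{proposition}

\begin{proposition}\label{p2}
If $\psi$ is limited, then the upper type is neither $t_1$ nor $t_4$.
\end{proposition}

The proofs use three lemmas. The first only unfolds the definitions.

\begin{lemma}\label{rules}
Let $b,c\in\{i,d,a\}$.

(a) If $\psi^b$ is bounded, then $\typ(\cU^{bc})=\alpha$.

(b) If $\psi^b$ is unbounded on a subset of $\cC$ on which $\psi^c$ is bounded,
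then $\typ(\cU^{bc})=\epsilon$.

(c) In every other case, $\cU^{bc}$ is unbounded and is defined for all large
$n$.

(d) If $\psi^b$ is unbounded and $\psi^b\le\psi^c$ on $\cC$, then
$\typ(\cU^{bc})$ is $\gamma$ when $\psi^b$ and $\psi^c$ meet, and $\beta$ when
they do not.
\end{lemma}

\begin{proof}
The sets $\{\psi^b(T):T\in\cC,\ \psi^c(T)\le n\}$ grow with $n$, are nonempty
for large $n$, and together contain all values of $\psi^b$. They are uniformly
bounded in (a), eventually infinite in (b), and finite but not uniformly bounded
in (c). In (d), case (c) applies and $\cU^{bc}(n)\le n$, with equality exactly
when $\psi^b(T)=\psi^c(T)=n$ for some $T\in\cC$. \qed
\end{proof}

Let $r\in\mathbb{N}\cup\{\infty\}$ be the supremum of $\psi(\lambda)$ and the
costs of all cells of all tables from $\cC$.

\begin{lemma}\label{tight}
If $r<\infty$, then $\psi^a\le r$ on $\cC$. If $r=\infty$, then $\psi^a$,
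$\psi^d$ and $\psi^i$ meet. In particular, $\psi^a$ is bounded if and only if
$r<\infty$.
\end{lemma}

\begin{proof}
The first claim follows from (F1)--(F3). For the second, take a cell $S$ of a
table $T\in\cC$ with cost $m>\psi(\lambda)$. It suffices to find $Q\in\cC$ on
which all three parameters equal $m$.

Let $u=(f_1,\delta_1)\cdots(f_p,\delta_p)$ be a cheapest description of $S$. It
is nonempty because $m>\psi(\lambda)$. By duplicating, permuting and deleting
columns of $T$ and then changing decisions, form a table $Q\in\cC$ with columns
$f_1,\ldots,f_p$ and distinct decisions. Then $\psi^i(Q)=m$, and
$y=(\delta_1,\ldots,\delta_p)$ is a row of $Q$.

In any nondeterministic decision tree for $Q$, some path accepts $y$, and it
accepts no other row. Let $v$ be its word. A row of $T$ satisfies $v$ exactly
when its values on $f_1,\ldots,f_p$ form $y$. Hence $v$ also describes $S$, and
$\psi(v)\ge m$. Thus $\psi^a(Q)\ge m=\psi^i(Q)$, and (F1) completes the proof.
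\qed
\end{proof}

\begin{lemma}\label{halving}
Let $\psi$ be limited and $r<\infty$. If $T\in\cC$ and $n=\psi^i(T)$, then
$\psi^d(T)\le 2r^2\log_2(kn+1)$.
\end{lemma}

\begin{proof}
Let $T$ have $N$ rows. By property (c) of a limited measure, $T$ has at most $n$
columns, and each row has a description of length at most $r$. These
descriptions are different words in an alphabet of at most $kn$ letters, so
$N\le(kn+1)^r$. If $N\le1$, the bound follows from (F2). Let $N\ge2$.

We identify the unknown row in rounds. Let $R$ be the set of rows consistent
with the answers so far, and suppose that $|R|\ge2$. Among the cells $S$ of $T$
with
\[
|S\cap R|>|R|/2,
\]
choose one that is minimal under inclusion. Such cells exist, since the set of
all rows is one. Note that $|S|\ge2$. Pick $x\in S$, and take descriptions $u$
of $S$ and $v$ of $\{x\}$, each of cost at most $r$. Query the attributes of $u$
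and then those of $v$, and let $w$ be the word formed by these queries and their
answers. The new set of candidates is $T(w)\cap R$.

If the answers contradict $u$, then $T(w)$ is disjoint from $S$, so fewer than
$|R|/2$ candidates remain. Otherwise, $T(w)\subseteq S$. This inclusion is
proper: $T(w)=\{x\}$ if the answers agree with $v$, and $x\notin T(w)$ if they
do not. Since $T(w)$ is a cell, the minimality of $S$ gives
$|T(w)\cap R|\le|R|/2$.

After at most $\log_2N$ rounds only one row remains, and we output one of its
decisions. By property (a), each path costs at most
$2r\log_2N\le2r^2\log_2(kn+1)$. \qed
\end{proof}

\begin{proof}[of Proposition~\ref{p1}]
By Lemma~\ref{rules}, row $b$ of the upper type consists of letters $\alpha$ if
$\psi^b$ is bounded. If $\psi^b$ is unbounded, then the entry $bb$ is $\gamma$,
and the entry $bc$ is $\epsilon$ whenever $\psi^c$ is bounded. Moreover, if
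$\psi^i$ is unbounded, then the entries $id$ and $ia$ are $\epsilon$. Indeed,
giving every row the decision set $\{0\}$ preserves $\psi^i$ and makes
$\psi^a\le\psi^d\le\psi(\lambda)$.

Together with (F1), these observations determine all entries in cases 1 and~2.
In case 3 they leave only the entry $di$, which is given by
Lemma~\ref{rules}(d). In case 4 they leave $di$, $ai$, $ad$ and $da$. Here all
three parameters meet by Lemma~\ref{tight}, so the first three of these entries
are $\gamma$ by Lemma~\ref{rules}(d). Finally, either $\cU^{da}$ has type
$\epsilon$, or it is defined for all large $n$. In the latter case
$\cU^{da}(n)\ge n$ infinitely often, because $\psi^d$ and $\psi^a$ meet, so its
type is $\gamma$ or $\delta$. \qed
\end{proof}

\begin{proof}[of Proposition~\ref{p2}]
Duplication of columns and property (c) make $\psi^i$ unbounded, which excludes
$t_1$. If $\psi^a$ is bounded, then $r<\infty$ by Lemma~\ref{tight}. By
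Lemma~\ref{halving}, the equalities $\psi^d(T)=\psi^i(T)=n$ imply
$n\le2r^2\log_2(kn+1)$, which holds for only finitely many $n$. This excludes
$t_4$. \qed
\end{proof}

\section{Realizable Upper Types of T-Pairs}\label{S5}

\begin{proposition}\label{p3}
Each of $t_1,\ldots,t_7$ is the upper type of a t-pair with $k=2$. For
$t_2,t_3,t_5,t_6,t_7$, the measure can be taken to be the depth $h$.
\end{proposition}

For $n\ge1$, consider the following binary tables with distinct decisions. All
columns of all these tables carry different attributes.
\begin{itemize}
\item $A_n$ has $n$ columns and the rows $1^j0^{n-j}$, $0\le j\le n$.
\item $B_n$ has $n$ columns. Its rows are the zero vector $\mathbf 0$ and the
unit vectors $e_1,\ldots,e_n$.
\item $D_n$ has $n+3$ columns. Its rows are all pairs $(x,y)$, where $x$ is a
row of $B_n$ and $y\in\{100,010,001\}$.
\end{itemize}
We call the last three attributes of $D_n$ \emph{extra}, and the other
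attributes of $B_n$ and $D_n$ \emph{main}. Let $\mathcal A$, $\mathcal B$ and
$\mathcal D$ be the closures of the three sequences. Up to decisions and the
order and repetition of columns, a table in such a closure is the restriction of
one member of the sequence to some of its columns.

The tables $A_n$ and $B_n$ come from the threshold and point attributes of
\cite{M05a}, and the measure $\mu$ below is a variant of the one used there for
$t_4$. The extra part of $D_n$ is the $3\times3$ table used in the study of
unions in \cite{OM}.

\begin{lemma}\label{chain}
Every row of every table in $\mathcal A$ has a description of length at most
$2$. Also, $h^d(A_n)\ge\log_2(n+1)$.
\end{lemma}

\begin{proof}
Order the attributes as in $A_n$. A row is determined by its last $1$ and its
first $0$, or by one of them if the other is absent. A deterministic decision
tree for $A_n$ is binary and has at least $n+1$ leaves. \qed
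\end{proof}

\begin{lemma}\label{star}
(a) $h^d=h^a$ on $\mathcal B$, and $h^d\le h^a+3$ on $\mathcal D$.

(b) $h^a(B_n)=n$, $\;n\le h^a(D_n)\le n+1$, and $h^d(D_n)\ge n+2$.
\end{lemma}

\begin{proof}
(a) Let $T\in\mathcal B\cup\mathcal D$. Query the extra attributes present in
$T$, of which there are none if $T\in\mathcal B$, and let $y$ be the answers.
Then $(\mathbf 0,y)$ is a row of $T$. Take a path accepting it in a
nondeterministic decision tree of depth $h^a(T)$, and query the main attributes
on this path. If one of them equals $1$, all other main attributes equal $0$ and
the row is known. Otherwise the path accepts the unknown row, and we output its
leaf label.

(b) In a tree for $B_n$ or $D_n$, a path accepting $(\mathbf 0,y)$ contains all
$n$ main attributes, where $y$ is empty for $B_n$. Indeed, if it omitted the
$j$th one, it would also accept $(e_j,y)$. This gives $h^a(B_n)=n$ and
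$h^a(D_n)\ge n$. A row of $D_n$ is determined by the main attributes and the
extra attribute that equals $1$ on it, so $h^a(D_n)\le n+1$.

In a deterministic decision tree for $D_n$, the three rows $(\mathbf 0,y)$
travel together up to the first extra query. Two of them give the answer $0$,
and a second extra query is needed to separate these two. The path of either one
therefore contains two extra queries and all $n$ main ones. \qed
\end{proof}

\begin{proof}[of Proposition~\ref{p3}]
In each case we apply Proposition~\ref{p1}.

\smallskip\noindent $t_1$: Take $\mathcal A$ with the measure $\psi\equiv0$.

\smallskip\noindent $t_2$: Take the closure of $A_1$ with $h$. Here $h^i$ is
unbounded and $h^d\le1$.

\smallskip\noindent $t_3$: Take $(\mathcal A,h)$. By Lemma~\ref{chain} and (F3),
$h^a\le2$ and $h^d$ is unbounded. Proposition~\ref{p2} rules out $t_4$.

\smallskip\noindent $t_4$: Take $(\mathcal A,\mu)$, where $\mu(p)=n$ if
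$|p|\ge3$ and all letters of $p$ are attributes of $A_n$, and $\mu(p)=0$ for all
other words. By Lemma~\ref{chain} and (F3), $\mu^a\equiv0$. For $n\ge4$, every
deterministic decision tree for $A_n$ has a path with at least three queries, so
$\mu^d(A_n)=\mu^i(A_n)=n$.

\smallskip\noindent $t_5$: Take $(\mathcal B,h)$. By Lemma~\ref{star}, $h^a$ is
unbounded and $\cU^{da}(n)=n$ for $n\ge1$.

\smallskip\noindent $t_6$: Take $(\mathcal D,h)$. By Lemma~\ref{star}, $h^a$ is
unbounded and $n+1\le\cU^{da}(n)\le n+3$ for $n\ge2$. The lower bound is given
by $D_{n-1}$.

\smallskip\noindent $t_7$: Take $(\mathcal A\cup\mathcal B,h)$. Here $h^a$ is
unbounded on $\mathcal B$, while on $\mathcal A$ we have $h^a\le2$ and $h^d$ is
unbounded. Hence $\typ(\cU^{da})=\epsilon$ by Lemma~\ref{rules}(b). \qed
\end{proof}

\section{Proofs of Theorems \ref{th1} and \ref{th2}}\label{S6}

It remains to recover the first letters of a type from the second ones. Let
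$\rho$ exchange $\alpha$ with $\epsilon$ and $\beta$ with $\delta$, and fix
$\gamma$. The next lemma is the duality from \cite[Proposition~5.1]{M05a}.

\begin{lemma}\label{dual}
For every t-pair and all $b,c\in\{i,d,a\}$, we have
$\typ(\cL^{cb})=\rho(\typ(\cU^{bc}))$.
\end{lemma}

\begin{proof}
Write $\cU=\cU^{bc}$ and $\cL=\cL^{cb}$, and follow the cases of
Lemma~\ref{rules}. In case (a), $\cL$ has a finite domain. In case (b), $\cL$ is
everywhere defined and bounded.

In case (c), $\cL$ is everywhere defined and unbounded. For all large $n$ and
all $m$, the inequalities $\cU(n)\ge m$ and $\cL(m)\le n$ say the same thing:
some $T\in\cC$ has $\psi^b(T)\ge m$ and $\psi^c(T)\le n$. Taking $m=n$ and
$m=n+1$ gives
\[
\cU(n)\ge n\iff\cL(n)\le n,\qquad
\cU(n)\le n\iff\cL(n+1)\ge n+1.
\]
So $\Dom^+(\cU)$ is finite exactly when $\Dom^-(\cL)$ is, and $\Dom^-(\cU)$ is
finite exactly when $\Dom^+(\cL)$ is. \qed
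\end{proof}

\begin{proof}[of Theorems~\ref{th1} and~\ref{th2}]
In each table $T_j$, the first letter of the entry $cb$ is the image under
$\rho$ of the second letter of the entry $bc$. By Lemma~\ref{dual}, a t-pair of
upper type $t_j$ therefore has type $T_j$. Propositions~\ref{p1} and~\ref{p3}
now give Theorem~\ref{th1}, and adding Proposition~\ref{p2} gives
Theorem~\ref{th2}. \qed
\end{proof}

\section{Conclusions}\label{S7}

Both nontrivial restrictions on the type of a t-pair are governed by the
supremum $r$ of the costs of cells. If $r$ is infinite, cheapest descriptions
produce tables on which the three parameters coincide at arbitrarily large
values. If $r$ is finite, then $\psi^a$ is bounded, and for a limited measure
two descriptions per round identify a row at logarithmic total cost. The
argument never uses property (b) of limited measures, so Theorem~\ref{th2} holds
for every measure with properties (a) and (c).

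\end{document}
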